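# Aggregator estimation for games of multi-integrator agents: memory bounds from the shortest tour of a digraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized Nash equilibrium seeking in strongly monotone aggregative games when the pseudo-gradient is Lipschitz continuous but no Lipschitz bound is imposed in the estimate of the aggregator. Multi-integrator players follow a projected-output gradient rule driven by a fast linear time-invariant estimator, which may be designed for the digraph but not for the game. For aggregators built from monotone polynomials of bounded degree, cubics included, such a rule can solve every game that has a Lagrange multiplier if and only if no player hears an echo of its own contribution. The least number of states of an echo-free estimator lies between $\tau/\log_2N$ and $7\tau$, where $\tau$ is the length of the shortest closed walk through all $N$ players. Its worst-case value over weight-balanced digraphs is $(1/4+o(1))N^2$, only a factor of four below the cost of estimating every opponent separately. For linear aggregators, we also bound from both sides the gain needed when less memory is available.

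## I. Introduction

Aggregative games model markets, demand response and interference in communication networks. They are attractive for distributed control because each player needs only one sum of the opponents' contributions. One therefore expects the memory of a player to be independent of the size of the network.

Distributed equilibrium seeking methods fall into two classes. In the first, every player estimates every opponent [3], [4]. This takes $N(N-1)$ estimates, and the sensitivity of the gradients to estimation errors is controlled by the Lipschitz constant of the pseudo-gradient [4, Lemma 3]. In the second, the players track the aggregator by dynamic consensus [6], [7]. This takes $O(N)$ estimates, but the analysis assumes that the gradients are also Lipschitz in the estimate; see [2], [4, Assumption 4] and, recently, [5, Assumption 2]. Cai, Xiao and Wei [1] proposed a two-time-scale rule of the second class for multi-integrator agents, nonlinear aggregators and weight-balanced digraphs. Their theorems are stated without the additional assumption.

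However, the assumption has real content. A player recovers its opponents' contribution by subtracting its own from the estimate of the total. The estimate lags, so an echo of the player's own motion remains, and the pseudo-gradient does not control the sensitivity to this echo. We determine when the assumption can be dropped and how much memory this costs. The closest work on memory known to us is the estimation network design of [8], which economizes on copies of variables within consensus schemes. We know of no earlier lower bound for the present problem. The contributions are as follows.

1) We show that an echo-free estimator, run fast enough, solves all games of the class in Section II. For any other linear time-invariant estimator, there is one game whose equilibrium is unstable for all gains and all time scales. This applies to the estimator of [1].

2) We determine the memory of echo-free estimators within a factor $7\log_2N$ on every strongly connected digraph, and with the sharp leading constant in the worst case. A directed cycle needs at most seven states per player, although an echo travels through all $N$ players before it returns.

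3) We show that approximate cancellation also has a price. Consider linear aggregators with sensitivity $K$ to the echo, and estimators with $p\ge3$ states per player and no slow poles. A gain of order $K^{1/(p-1)}$ always suffices. On some digraphs, $r$-integrator players with fixed gains require the exponent $1/(p+r)-o(1)$ as $N\to\infty$.

Three ingredients come from earlier work. Messages that exclude the recipient's own contribution are used in consensus propagation [9]. The relation between path lengths and the decay of minors is classical for structured systems [10]. Tours are built from repeated cycle covers in [11].

Section II formulates the problem, and Section III characterizes the estimators that solve it. Section IV bounds their memory. Section V treats approximate cancellation, Section VI gives examples, and Section VII concludes.

*Notations:* $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the spectral norm. For signals, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,t]$, and all bounds are uniform in $t$. The $H_\infty$ norm is $\|\cdot\|_\infty$. The projection onto $\Omega_i$ is $P_{\Omega_i}$. The principal submatrix of $T$ indexed by $S$ is $T_S$.

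## II. Problem formulation

### A. Aggregative games

There are $N\ge3$ players. Player $i$ chooses $y_i$ in a nonempty closed convex set $\Omega_i\subseteq\mathbb R^n$ and has cost $J_i(y_i,\sigma(y))$, where $\sigma(y)=\sum_j\varphi_j(y_j)\in\mathbb R^m$. The coupled constraint is $Ay=\sum_id_i$, with $A=[A_1,\dots,A_N]$. Put $\mathbf A=\mathrm{blk}\{A_1,\dots,A_N\}$ and $\mathbf d=\mathrm{col}(d_1,\dots,d_N)$. Define

$$G_i(y_i,\zeta)=\nabla_{y_i}\big[J_i(y_i,\varphi_i(y_i)+\zeta)\big],\qquad F_i(y)=G_i\Big(y_i,\sum_{j\ne i}\varphi_j(y_j)\Big).$$

Thus $F=\mathrm{col}(F_1,\dots,F_N)$ is the pseudo-gradient. A player holding an estimate $\eta_i$ of $\sigma$ evaluates $G_i$ at $\zeta_i=\eta_i-\varphi_i(y_i)$. Fix constants $0<\omega<1<\theta$.

**Assumption 1.** Each $G_i$ exists and is continuous. The map $F$ is $\omega$-strongly monotone and $\theta$-Lipschitz on $\mathbb R^{Nn}$. There are a feasible $y^*$ and a multiplier $\mu^*$ such that $-F(y^*)-A^T\mu^*$ is normal to $\prod_i\Omega_i$ at $y^*$.

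The point $y^*$ is the unique variational generalized Nash equilibrium (GNE).

**Assumption 2.** $\varphi_i(y_i)=B_i\psi_i(y_i)$, where $B_i\in\mathbb R^{m\times n}$ is arbitrary and $\psi_i$ applies to each coordinate a strictly monotone polynomial of degree at most $D$.

We call $D$ the degree of the game. The aggregator is *linear* if $\varphi_i(y_i)=B_iy_i$ for all $i$.

**Assumption 3.** The communication digraph $\mathcal G$ is strongly connected and weight-balanced.

Let $L$ be its Laplacian and $\lambda_2$ the second smallest eigenvalue of $(L+L^T)/2$. Let $\mathrm{dist}(j,i)$ be the number of arcs on a shortest path carrying information from $j$ to $i$. Let $\tau(\mathcal G)$ be the number of arcs of a shortest closed walk visiting all players. Assumptions 1–3 hold throughout.

### B. Estimators and strategy-updating rules

Player $i$ stores a vector $\xi_i$ of any dimension and has input $u_i=\varphi_i(y_i)$. Each coordinate of the inputs is processed by a copy of

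$$\varepsilon\dot\xi=M\xi+Eu,\qquad \zeta=C\xi+Hu. \tag{1}$$

The $(i,j)$ blocks of $M$ and $E$ vanish unless $j=i$ or $j$ is an in-neighbor of $i$. The matrices $C$ and $H$ are block diagonal. The players may use different filters and send messages of any size.

**Definition 1.** System (1) is an *estimator* if all poles of $T(s)=C(sI-M)^{-1}E+H$ have negative real parts and $T(0)=\mathbf 1\mathbf 1^T-I$. It is *echo-free* if $T_{ii}\equiv0$ for every $i$. Its *memory* is $\dim\xi$. The least memory of an echo-free estimator on $\mathcal G$ is denoted by $q(\mathcal G)$.

The estimator starts at rest. This means that $\zeta$ is the response of $T(\varepsilon s)$ to $\varphi(y(t))$, where $y(t)$ is extended to $t<0$ by an arbitrary constant $y^0\in\mathbb R^{Nn}$. The zero initial state is a special case.

The players are $r$-integrators, $r\ge1$, and follow the rule

$$
\begin{aligned}
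p_i(d/dt)\,x_i&=y_i-\gamma\big(G_i(y_i,\zeta_i)+A_i^T\mu_i\big),\qquad y_i=P_{\Omega_i}(x_i),\\
\dot\mu&=-\alpha L\mu-z+\beta(\mathbf Ay-\mathbf d),\qquad \dot z=\alpha L\mu,
\end{aligned}\tag{2}
$$

with $\sum_iz_i(0)=0$. Here $L$ acts blockwise. The *gains* are the monic polynomials $p_i$ of degree $r$ with $p_i(0)=1$, and the positive numbers $\alpha,\beta,\gamma$. The rule of [1] has $\beta=\gamma=1$. The equilibrium values are

$$x^*=y^*-\gamma(F(y^*)+A^T\mu^*),\qquad \mu_i=\mu^*,\qquad z^*=\beta(\mathbf Ay^*-\mathbf d).$$

Let $\Delta$ be the distance of the initial state of (2) from this equilibrium, plus $|y^0-y^*|$.

**Definition 2.** The GNE is *stable* if $\sup_t|y(t)-y^*|\to0$ as $\Delta\to0$, uniformly over solutions. The rule *solves* the game if the GNE is stable and every maximal solution is global and satisfies $y(t)\to y^*$.

**Remark 1.** Theorem 1 of [1] requires $\|\mathbf A\|^2<\underline k(2\omega-\theta^2)-2\overline k$ with $0<\underline k\le\overline k$. This cannot hold, because $2\omega-\theta^2\le1$ whenever $\theta\ge\omega$. We therefore prove the convergence statement that we need. No exponential rate is claimed.

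## III. GNE seeking with and without echo

The *reference gains* are $p_i(s)=(1+s)^r$, $\gamma=\omega/\theta^2$, any $\alpha\ge1/\lambda_2$, and any $\beta\in(0,\beta_0]$, with $\beta_0$ as in the next lemma. Let $e_i=G_i(y_i,\zeta_i)-F_i(y)$ be the gradient error. Constants denoted by $C_0$ may change from line to line and do not depend on the solution. The lemma is a standard combination of small-gain and passivity arguments [12].

**Lemma 1.** There are $\chi_0>0$, depending only on $\omega,\theta$, and $\beta_0>0$, depending only on $\omega,\theta,r,\alpha,\mathcal G,\|\mathbf A\|$, with the following property. If, with the reference gains, every solution satisfies

$$\|e\|\le\chi_0\|\dot y\|+C_0\Delta, \tag{3}$$

then the rule solves the game.

**Proof:** Use tildes for deviations from the equilibrium. Write $\tilde\mu=\mathbf 1\otimes\bar\mu+\mu^\perp$, where $\bar\mu$ is the average of the $\tilde\mu_i$. Weight balance and $\sum_i\tilde z_i=0$ give

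$$\dot{\bar\mu}=(\beta/N)A\tilde y.$$

The eigenvalues of the $(\mu^\perp,\tilde z)$ subsystem solve $s^2+\alpha\lambda(s+1)=0$, where $\lambda$ is a nonzero eigenvalue of $L$. A root with $\mathrm{Re}\,s\ge0$ would give

$$\mathrm{Re}(\alpha\lambda)=\mathrm{Re}\big(1-s-(1+s)^{-1}\big)<1,$$

contrary to $\mathrm{Re}\,\lambda\ge\lambda_2$. Hence this subsystem is Hurwitz, and $\|\mu^\perp\|\le c\beta\|\tilde y\|+C_0\Delta$.

The map $y\mapsto y-\gamma F(y)$ is a contraction with factor $\rho=\sqrt{1-\omega^2/\theta^2}$. Put $h(s)=(1+s)^{-r}$. Up to a free response of size $C_0\Delta$, the signal $\tilde x$ is the response of $h$ to

$$\tilde y-\gamma(F(y)-F(y^*))-\gamma e-\gamma\mathbf A^T\mu^\perp-\gamma A^T\bar\mu .$$

We have $\|h\|_\infty=1$, $\|sh\|_\infty\le1$ and $\|(1-h)/s\|_\infty\le r$. Apply the last bound to $\dot{\bar\mu}$ to compare $h\bar\mu$ with $\bar\mu$. After enlarging $c$, both $\|\tilde x+\gamma A^T\bar\mu\|$ and $\|\dot x\|$ are at most

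$$X:=(\rho+c\beta)\|\tilde y\|+\gamma\|e\|+C_0\Delta ,$$

where $c$ depends only on $\gamma,r,\alpha,\mathcal G,\|\mathbf A\|$.

Choose $c\beta_0\le(1-\rho)/2$ and $\gamma\chi_0=(1-\rho)/4$. Since $\|\dot y\|\le\|\dot x\|\le X$, inequality (3) gives

$$X\le\rho'\|\tilde y\|+C_0\Delta,\qquad \rho'=\frac{2+2\rho}{3+\rho}<1.$$

Firm nonexpansiveness of the projection now yields

$$\|\tilde y\|^2\le\langle\tilde y,\tilde x\rangle\le X\|\tilde y\|-\gamma\langle A\tilde y,\bar\mu\rangle\le\rho'\|\tilde y\|^2+C_0\Delta\|\tilde y\|+\frac{\gamma N}{2\beta}|\bar\mu(0)|^2 .$$

Thus $\|\tilde y\|+\|\dot y\|\le C_0\Delta$, and consequently $\sup_t|\tilde y(t)|\le C_0\Delta$. It follows that $\zeta_i$ and $G_i(y_i,\zeta_i)$ are bounded, so the solution is global. Finally, $\tilde y,\dot y\in L^2[0,\infty)$ implies $\tilde y(t)\to0$. ∎

**Lemma 2.** For an echo-free estimator and a game of degree $D$, every solution satisfies $\|e\|\le c\varepsilon\|\dot y\|+C_0\Delta$, where $c$ depends only on $T$, $D$ and $\theta$.

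**Proof:** For $i\ne j$, the entry $T_{ij}$ is strictly proper. Its impulse response $g$ has integral one and satisfies $|g(t)|\le c_1e^{-(D+1)at}$ for some $a,c_1>0$. Let $v$ be one coordinate of $y_j$, with value $v^0$ at negative times, and let $\psi$ be its polynomial. Since $\psi$ is a bijection, we may define $\hat v$ by

$$\psi(\hat v(t))=\int_0^\infty g(t')\,\psi(v(t-\varepsilon t'))\,dt' .$$

Collect these coordinates in $\hat y_j^i$. As $T_{ii}\equiv0$, we have $\zeta_i=\sum_{j\ne i}\varphi_j(\hat y^i_j)$. Therefore $G_i(y_i,\zeta_i)=F_i(y_i,\hat y^i_{-i})$, and

$$|e_i|\le\theta\,|\hat y^i_{-i}-y_{-i}|. \tag{4}$$

Put

$$R(t)=e^{-at/\varepsilon}|v(0)-v^0|+\int_0^te^{-a(t-t')/\varepsilon}|\dot v(t')|\,dt' .$$

Then $|v(t-\varepsilon t')-v(t)|\le e^{at'}R(t)$ for all $t'\ge0$.

Fix $t$, and let $\Psi(b)=\sum_{k=1}^D|\psi^{(k)}(v(t))|\,b^k/k!$. This function is strictly increasing for $b\ge0$. It satisfies $\lambda\Psi(b)\le\Psi(\lambda b)\le\lambda^D\Psi(b)$ for $\lambda\ge1$. Moreover,

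$$c_D\Psi(|b|)\le|\psi(v(t)+b)-\psi(v(t))|\le\Psi(|b|)\qquad(b\in\mathbb R).$$

For the left inequality, the polynomial $x\mapsto\psi(v(t)+bx)-\psi(v(t))$ is monotone and vanishes at zero. It attains its largest modulus on $[0,1]$ at $x=1$, and all norms on polynomials of degree at most $D$ are equivalent.

It follows that

$$c_D\Psi(|\hat v(t)-v(t)|)\le\int_0^\infty|g(t')|e^{Dat'}\,dt'\;\Psi(R(t))\le(c_1/a)\Psi(R(t)).$$

Hence $|\hat v-v|\le\max\{1,c_1/(ac_D)\}R$. Young's inequality gives $\|R\|\le(\varepsilon/a)\|\dot v\|+C_0\Delta$. Summing over coordinates and players in (4) proves the claim. ∎

**Theorem 1.** Fix an estimator.

1) If it is echo-free, then for every $D$ there is $\varepsilon^*>0$, depending only on $T,D,\omega,\theta$, such that the rule with the reference gains solves every game of degree $D$ for all $\varepsilon\in(0,\varepsilon^*]$.

2) If it is not echo-free, there is a game of degree three whose GNE is unstable for all gains and all $\varepsilon>0$.

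3) If it is not echo-free, then for any gains and any $\varepsilon>0$ there is a game with a linear aggregator whose GNE is unstable.

In 2) and 3), $n=m=1$, the strategy sets are compact, the coupled constraint is vacuous, and the costs are quadratic functions of $y$.

**Proof:** Part 1) follows from Lemmas 1 and 2.

For the other parts, suppose that $T_{ii}\not\equiv0$. Pick $j\ne i$, a strictly monotone polynomial $\psi$ with $\psi(0)=0$, and $\kappa=\min\{1-\omega,\theta-1\}$. Take $\Omega_k=[-1,1]$, $A_k=0$ and $d_k=0$ for all $k$, and set

$$
\sigma=y_i+\psi(y_j),\qquad J_i=\tfrac12y_i^2-\kappa y_i\psi^{-1}(\sigma-y_i),\qquad J_k=\tfrac12y_k^2\quad(k\ne i). \tag{5}
$$

For every $\psi$, the cost of player $i$ equals $\frac12y_i^2-\kappa y_iy_j$. Thus Assumption 1 holds with $y^*=0$, and $G_i(y_i,\zeta)=y_i-\kappa\psi^{-1}(\zeta)$.

Take all initial data to be zero except $x_i^{(r-1)}(0)=\delta\in(0,1)$. The other players remain at zero. Solutions are global because $y$ is bounded. As long as $|y_i|<1$,

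$$\pi(d/dt)\,y_i=\gamma\kappa\,\psi^{-1}(\zeta_i),\qquad \zeta_i=T_{ii}(\varepsilon s)y_i,\qquad \pi:=p_i-1+\gamma. \tag{6}$$

*Part 2).* Let $\varsigma\in\{-1,1\}$ be the sign of the leading coefficient of $T_{ii}$ at infinity, and choose $\psi(y)=\varsigma y^3$. This choice does not depend on the gains or on $\varepsilon$.

The impulse response $g$ of $\varsigma T_{ii}(\varepsilon s)/\pi(s)$ has the form $g_0t^\nu+O(t^{\nu+1})$, with $g_0>0$ and an integer $\nu\ge0$. Choose $t_0>0$ such that $g(t)\ge g_0t^\nu/2$ on $[0,t_0]$. If $|y_i|$ reaches one in this interval, there is nothing more to prove for this $\delta$. Otherwise $v=\varsigma\zeta_i$ satisfies

$$v(t)=\delta g(t)+\gamma\kappa\int_0^tg(t-t')\,v(t')^{1/3}\,dt',\qquad 0\le t\le t_0. \tag{7}$$

The integral is $O(t^{\nu+1})$, so $v(t)>0$ for small $t>0$. Equation (7) excludes a first positive zero of $v$. Hence $v\ge\delta g$ on $[0,t_0]$.

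Put $\nu'=3(\nu+1)/2>\nu$. Then $m_0=\inf_{0<t\le t_0}v(t)/t^{\nu'}$ is positive and finite. Inserting $v(t')\ge m_0t'^{\nu'}$ in (7) gives

$$v(t)\ge c\,m_0^{1/3}t^{\nu+1+\nu'/3}=c\,m_0^{1/3}t^{\nu'},$$

with $c>0$ independent of $\delta$. Thus $m_0\ge c^{3/2}$, and $|\zeta_i(t_0)|$ is bounded below independently of $\delta$. Since $|\zeta_i(t_0)|\le C_0\max_{[0,t_0]}|y_i|$, the same is true of this maximum. The GNE is unstable.

*Part 3).* Choose $s_0>0$ with $\pi(s_0)T_{ii}(\varepsilon s_0)\ne0$, and put

$$b=\frac{\pi(s_0)}{\gamma T_{ii}(\varepsilon s_0)},\qquad \psi(y)=\frac{\kappa y}{b}. \tag{8}$$

Then (6) is linear, and its solution has Laplace transform $\delta/(\pi(s)-\gamma bT_{ii}(\varepsilon s))$. This has a pole at $s_0$, so that solution is unbounded. Hence $|y_i|$ reaches one for every $\delta>0$. ∎

**Remark 2.** In part 2), $J_i$ is a polynomial in $y$ but is not differentiable in $\sigma$ everywhere. The assumptions of [1] allow this. In part 3), all data are smooth, and what fails is the existence of a time scale depending only on $\omega$, $\theta$ and the network. Either requirement forces the estimator to have memory at least $q(\mathcal G)$.

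## IV. Memory of echo-free estimators

For a set $S$ of at least two players, define

$$\mathrm{cov}(S)=\min_{\phi}\sum_{j\in S}\mathrm{dist}(j,\phi(j)),$$

where $\phi$ ranges over the permutations of $S$ without fixed points.

**Theorem 2.** On every digraph satisfying Assumption 3,

$$q(\mathcal G)\ge\max_S\mathrm{cov}(S)\ge\max\Big\{N,\ \frac{\tau(\mathcal G)}{\log_2N}\Big\}.$$

For every $N\ge3$, some such digraph with fewer than $2N$ arcs has $q(\mathcal G)\ge\lfloor(N+1)^2/4\rfloor$.

**Proof:** Consider an echo-free estimator with memory $q$. The $j$th column of $E$ is supported on $j$ and its out-neighbors. Each multiplication by $M$ advances this support by at most one arc. Therefore, for $i\ne j$,

$$(CM^tE)_{ij}=0\quad\text{if }t+1<\mathrm{dist}(j,i). \tag{9}$$

In particular, $T_{ij}(s)=O(s^{-\mathrm{dist}(j,i)})$ as $s\to\infty$. Because the diagonal of $T$ vanishes, only permutations without fixed points contribute to $\det T_S$. Hence

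$$\det T_S(s)=O(s^{-\mathrm{cov}(S)}).$$

On the other hand, $|\det T_S(0)|=|S|-1\ne0$. By the Schur complement formula, $\det(sI-M)\det T_S(s)$ is a polynomial, and it is not zero. So $\det T_S$ cannot decay faster than $s^{-q}$. This proves $q\ge\mathrm{cov}(S)$. Taking all players gives $\mathrm{cov}(S)\ge N$.

For the tour bound we follow [11]. Start with all players, take an optimal permutation, and keep one representative of each of its cycles. Repeat until one player remains. Each round at least halves the set, so there are at most $\log_2N$ rounds. Replace each pair $(j,\phi(j))$ by a shortest path. These paths form a connected multigraph that contains all players and has equal in-degree and out-degree at each vertex. Its Euler tour has length at most $\log_2N\cdot\max_S\mathrm{cov}(S)$.

Finally, for $2\le k<N$, let $\mathcal G_{N,k}$ consist of the path $1\to2\to\dots\to N-k$ and $k$ further players. Each of these receives from player $N-k$ and sends to player $1$. Weights $k$ on the path and $1$ on the other arcs balance this digraph. The $k$ further players are at pairwise distance $N-k+1$, so

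$$q(\mathcal G_{N,k})\ge k(N-k+1).$$

Take $k=\lfloor(N+1)/2\rfloor$. ∎

For the upper bounds, an *estimator for $U$* is one whose inputs and outputs belong to a subset $U$ of the players. The remaining players may store states and relay signals. A single player has the echo-free estimator $\zeta=0$, with no states. The first construction is the tree recursion of [9], with edges replaced by pairs of paths.

**Lemma 3.** Let $i\in U$ and $j\notin U$. An echo-free estimator for $U$ extends to one for $U\cup\{j\}$ with $\mathrm{dist}(i,j)+\mathrm{dist}(j,i)$ additional states.

**Proof:** First-order lags along a shortest path deliver $\hat u_j=(1+s)^{-\mathrm{dist}(j,i)}u_j$ to player $i$. Feed $u_i+\hat u_j$ into the old estimator in place of $u_i$. Its output $\zeta_i$ depends on neither $u_i$ nor $u_j$. Give player $i$ the new output $\zeta_i+\hat u_j$. Using lags along a return path, give player $j$ the output $(1+s)^{-\mathrm{dist}(i,j)}(\zeta_i+u_i)$. Keep the other outputs. The diagonal is zero, the poles are stable, and all off-diagonal static gains are one. ∎

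On a directed cycle, Lemma 3 uses $N(N-1)$ states. The next construction does much better. A single stabilized chain of integrators reproduces every player's input at steady state, and it gives all players exactly the same echo. This common echo can then be cancelled.

**Lemma 4.** If a closed walk of length $\ell\ge2$ visits all players of $U$, there is an echo-free estimator for $U$ with at most $7\ell$ states.

**Proof:** Write the walk as $v_1,\dots,v_\ell,v_{\ell+1}=v_1$. We first treat its $\ell$ visits as separate players with inputs $u_1,\dots,u_\ell$. Define polynomials $P_0,P_1$ and a transfer function $\Theta$ by

$$(1+s)^{3\ell}=P_0(s)+s^\ell P_1(s),\qquad \deg P_0<\ell,\qquad \Theta(s)=\frac{P_0(s)}{(1+s)^{3\ell}} .$$

Then $P_1$ is monic of degree $2\ell$, and $\Theta(s)=1+O(s^\ell)$ at zero.

Any real rational function with denominator of degree $2\ell$ and numerator of degree at most $\ell$ can be realized along one lap $v_2,\dots,v_{\ell+1}$, with two states per visit. To see this, factor the denominator into real quadratics, and the numerator into real linear and quadratic factors.

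- A constant or linear factor over a quadratic is a strictly proper section and uses one visit.
- A quadratic factor $f$ over quadratics $Q_1Q_2$ uses two visits. The first stores $x$ and $\dot x$, where $x$ is the input filtered by $1/Q_1$. The second produces $[f(0)x+((f(s)-f(0))/s)\dot x]/Q_2$, which needs two states in observer form.

The numerator occupies at most $\ell$ visits, so the factors fit in one lap.

Now store states $w_{k+1}$, $a_{k+1}$ and $b_{k+1}$ at $v_{k+1}$, and set

$$
\begin{aligned}
\dot w_{k+1}&=w_k-u_k\quad(1\le k\le\ell), & w_1&=-\frac{P_0}{P_1}\,w_{\ell+1},\\
\dot a_{k+1}&=-a_{k+1}+a_k+u_k\quad(1\le k\le\ell), & a_1&=0,\\
\dot b_{k+1}&=-b_{k+1}+b_k\quad(1\le k<\ell), & b_1&=\frac{P_0}{(1+s)^{2\ell}}\,a_{\ell+1}.
\end{aligned}
$$

Each of the two filters on the right takes one lap, beginning and ending at $v_1$. The output at visit $k$ is $\zeta_k=b_k-w_k$. The system has at most $7\ell$ states and the structure required in (1).

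The only feedback loop between visits has characteristic polynomial $s^\ell P_1+P_0=(1+s)^{3\ell}$. All other poles are also at $-1$. Solving the equations gives

$$w_k=\sum_j\big(\Theta-\mathbb 1_{j<k}\big)s^{j-k}u_j,\qquad b_k=\sum_j\Theta\,(1+s)^{j-k}u_j ,$$

where $\mathbb 1_{j<k}$ is one if $j<k$ and zero otherwise. Therefore

$$T_{kj}(s)=\Theta(s)(1+s)^{j-k}-\big(\Theta(s)-\mathbb 1_{j<k}\big)s^{j-k}.$$

For $j=k$, this is identically zero. For $j>k$, its value at zero is one. For $j<k$, the value is again one, because $\Theta-1=O(s^\ell)$ and $k-j<\ell$.

To finish, each player of $U$ supplies its input and reads its output at one chosen visit. All other inputs are zero. ∎

**Theorem 3.** On every digraph satisfying Assumption 3,

$$q(\mathcal G)\le\min\big\{7\tau(\mathcal G),\ \tfrac14N^2+22N^{3/2}\big\}.$$

Consequently, the maximum of $q(\mathcal G)$ over these digraphs with $N$ players is $(1/4+o(1))N^2$.

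**Proof:** The first bound is Lemma 4. For the second, start with $U=\{1\}$. While some simple directed cycle contains more than $\sqrt N$ players outside $U$, add its players to $U$. At most $\sqrt N$ cycles are added.

Going from player $1$ to such a cycle, around it and back takes at most $3N$ arcs. Thus Lemma 4 gives an echo-free estimator for the final set $U$ with at most $21N^{3/2}$ states. If no cycle was added, no states are needed.

Let $k=N-|U|$. Every simple cycle now has length at most $N-k+\sqrt N$. Attach the remaining players one at a time. By strong connectivity, there is an arc $i\to j$ from an attached player to an unattached one. This arc and a shortest return path form a simple cycle. By Lemma 3, attaching $j$ costs at most $N-k+\sqrt N$ states. The total additional memory is at most

$$k(N-k)+k\sqrt N\le N^2/4+N^{3/2}.$$

The last assertion follows from Theorem 2. ∎

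**Remark 3.** Lemma 4 relies on exact cancellations and has large coefficients. It addresses memory alone, and the resulting $\varepsilon^*$ may be very small.

## V. Approximate cancellation of the echo

One might try to avoid Theorem 2 by making the echo small and redesigning the estimator as the games become more sensitive. We now quantify this approach.

A game with a linear aggregator has *self-sensitivity at most $K$* if

$$|G_i(y_i,\zeta+B_iv)-G_i(y_i,\zeta)|\le K|v|$$

for all $i,y_i,\zeta,v$. Absorb $\varepsilon$ into the matrices in (1). An estimator has *gain at most $\Lambda$* if $\|M\|\le\Lambda$ and $\|C\|\|E\|\le\Lambda$. We consider estimators whose poles have modulus at least one. This excludes poles slower than those of the reference polynomial $(1+s)^r$.

**Theorem 4.** Fix $\mathcal G$.

1) Fix the gains in (2). Suppose that $k\ge2$ players have pairwise distances at least $\ell$, and let $q<k\ell$. There are $c,K_0>0$ with the following property for $K\ge K_0$. Let an estimator have memory at most $q$, gain at most $\Lambda$, and poles of modulus at least one. If it makes the GNE stable in all games with a linear aggregator and self-sensitivity at most $K$, then

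$$\Lambda\ge cK^{\frac{1-q/(k\ell)}{r+q/k}} .$$

2) For every integer $p\ge3$ there is $c'>0$ with the following property. For each $K\ge1$, some estimator with at most $p$ states per player, poles of modulus at least one, and gain at most $c'K^{1/(p-1)}$ solves all those games with the reference gains.

**Proof:** *Part 1).* Let $S$ be the given set of players. Constants in this part do not depend on $K$ or on the estimator. The game (5), (8) has self-sensitivity $|b|$, so stability requires $|b|>K$ whenever (8) is defined. By continuity,

$$\gamma K|T_{ii}(s)|\le|p_i(s)-1+\gamma|\qquad(s>0). \tag{10}$$

Using a minimal realization, write $\det T_S(s)=Q(s)/\prod_l(1-s/s_l)$. There are at most $q$ factors, with $|s_l|\ge1$. Also $\deg Q\le q$ and $|Q(0)|=k-1$.

For any $R\ge1$, equivalence of norms on polynomials gives $s\in[R,2R]$ with $|Q(s)|\ge c_q>0$. At this point,

$$|\det T_S(s)|\ge c_q(3R)^{-q}.$$

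Hence some entry of $T_S(s)$ has modulus at least $c_1R^{-q/k}$.

By (10), the diagonal entries have modulus at most $c_2R^r/K$. Choose $R$ so that $R^{r+q/k}=c_1K/(2c_2)$, which gives $R\ge1$ for large $K$. The large entry must then be off the diagonal.

If $\Lambda\le R/2$, then (9) and the Neumann series bound this entry by $2(\Lambda/R)^\ell$. It follows that

$$\Lambda\ge(c_1/2)^{1/\ell}R^{1-q/(k\ell)}.$$

If $\Lambda>R/2$, the same bound holds with constant $1/2$. Substituting $R$ proves part 1).

*Part 2).* Put $\nu=p-2$. Sum the inputs along a spanning in-tree, and broadcast the sum along a spanning out-tree with the same root. Use first-order lags with pole $-\Lambda$, where $\Lambda\ge1$. This takes at most two states per player and produces $\eta=W(s/\Lambda)u$, where $W$ is stable and $W(0)=\mathbf 1\mathbf 1^T$.

Let $W_i^\nu$ be the Taylor polynomial of degree $\nu$ of $W_{ii}$ at zero. For $0<\varepsilon_0\le1$, define

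$$\zeta_i=(1+\varepsilon_0s)^{-\nu}\big(\eta_i-W_i^\nu(s/\Lambda)u_i\big).$$

This proper filter needs $\nu$ further states. For fixed $\varepsilon_0$, its coefficients are bounded in $\Lambda$, so the whole estimator has gain $O(\Lambda)$.

On the imaginary axis, $|W_{ii}(s)-W_i^\nu(s)|\le c|s|^{\nu+1}$. Hence

$$\|T_{ii}/s\|_\infty\le c\,\varepsilon_0^{-\nu}\Lambda^{-\nu-1},\qquad \|(T_{ij}-1)/s\|_\infty\le\nu\varepsilon_0+c/\Lambda\quad(i\ne j).$$

Since the aggregator is linear,

$$|e_i|\le K|T_{ii}y_i|+\theta\,\big|\mathrm{col}_{j\ne i}\big((T_{ij}-1)y_j\big)\big|.$$

Therefore

$$\|e\|\le c\big(K\varepsilon_0^{-\nu}\Lambda^{-\nu-1}+\nu\varepsilon_0+\Lambda^{-1}\big)\|\dot y\|+C_0\Delta .$$

Choose $\varepsilon_0$ small, and then choose $\Lambda$ to be a large multiple of $K^{1/(\nu+1)}$. Inequality (3) holds, and Lemma 1 applies. ∎

## VI. Examples

### A. The proportional-integral estimator

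The estimator of [1], based on [6], is

$$\varepsilon\dot\eta=-\eta-L\eta-Lw+Nu,\qquad \varepsilon\dot w=L\eta .$$

Here $\zeta=\eta-u$, so $T_{ii}(\infty)=-1$. The proof of Theorem 1, part 2), uses only a bounded time interval. It therefore applies whether or not this estimator is stable. On every digraph, the game (5) with $\sigma=y_i-y_j^3$ has an unstable GNE for all gains and all $\varepsilon>0$.

Replacing the filter by another one of the same size does not help in general. For $N\ge7$, the digraph in Theorem 2 needs more than $2N$ states.

### B. Dependence on the network

On a connected undirected graph, applying Lemma 3 along a spanning tree gives $N\le q(\mathcal G)\le2(N-1)$. On a Hamiltonian digraph, including the directed cycle, $N\le q(\mathcal G)\le7N$. On a digraph balanced by unit weights, an Euler tour shows that seven states per arc suffice.

General balancing weights, which [1] uses to describe unequal trust, allow a different behavior. For $k=\lfloor(N+1)/2\rfloor$, the digraph $\mathcal G_{N,k}$ has fewer than $2N$ arcs and needs about $N^2/4$ states.

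For approximate cancellation, take $\mathcal G_{N,k}$ with $k=N-\lfloor\sqrt N\rfloor$, and allow $q=pN$ states. Then $q/k\to p$ and $q/(k\ell)\to0$. The exponent in Theorem 4, part 1), tends to $1/(p+r)$, while part 2) achieves $1/(p-1)$.

## VII. Conclusions

For rule (2) with a linear time-invariant estimator chosen independently of the game, a Lipschitz bound in the aggregator estimate can be omitted exactly when the estimator is echo-free. The necessary memory is the length of the shortest tour of the digraph, up to a logarithmic factor, and is $(1/4+o(1))N^2$ in the worst case. We have not determined whether the logarithm in Theorem 2 can be removed. Nonlinear and sampled estimators, estimators built from knowledge of the costs, and strategy updates other than (2) are outside the lower bounds and remain to be studied.
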